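# Conflict between Objectives and the Oracle Complexity of Strongly Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many evaluations of values and normal vectors are needed to come within distance $\varepsilon$ of the efficient set of $m$ lower semicontinuous strongly quasiconvex functions on the unit ball of $\mathbb R^n$. The functions have modulus $\gamma$ and oscillation at most $\Delta$; no Lipschitz bound is assumed. If two individual minimizers are known to be at least $D$ apart, a bisection method needs at most $Cm\min\{n\Theta,e^{C\Theta}\}$ evaluations, where $\Theta=\Delta/(\gamma\varepsilon(\varepsilon+D))$. For $n\ge3$, large $\Delta/\gamma$ and small $D$ and $\varepsilon$, every deterministic method needs at least $c\min\{n\Theta,e^{c\Theta}\}$. In this range, with the other parameters fixed, conflict between the objectives therefore lowers the complexity from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. In the plane, with $D>0$ and the other parameters fixed, $O(\log^2(1/\varepsilon))$ evaluations suffice.

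**KEYWORDS**

Multiobjective optimization; Strong quasiconvexity; Oracle complexity; Subgradient methods; Cutting-plane methods.

## 1. Introduction

Let $K$ be the closed unit ball of $\mathbb R^n$, let $m\ge2$, and let $F=(f_1,\dots,f_m):K\to\mathbb R^m$. We consider the problem

$$\min_{x\in K}F(x).\tag{MOP}$$

With vectors ordered componentwise, a point $\bar x\in K$ is called:

(i) *efficient*, if no $x\in K$ satisfies $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$;

(ii) *ideal*, if $F(\bar x)\le F(x)$ for all $x\in K$.

We write $E(F,K)$ for the set of efficient points. Our objectives are lower semicontinuous (lsc) and strongly quasiconvex in the sense of Polyak [14]; see [3] for a survey. Each $f_i$ then has a unique minimizer $a_i$, and we call

$$\operatorname{conf}(F):=\max_{i,j}\|a_i-a_j\|$$

the *conflict* of the problem. It vanishes exactly when an ideal point exists.

Subgradient methods for quasiconvex multiobjective problems were studied in [2,17]. Lara, Marcavillaca and Thang [9] treat strongly quasiconvex objectives by means of the strong subdifferential of [5], extending the scalar method of [1]. They stress that Lipschitz continuity is not required, and they propose cutting-plane methods as a next step. Their analysis does assume a uniform bound on the strong subgradients. It also assumes that some point is at least as good as every iterate in every objective, which is automatic when there is no conflict.

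The recent scalar results in [6,11] reach the order $1/k$ for the squared distance to the minimizer, with constants that depend on a bound for the Clarke subgradients. For smooth multiobjective problems, lower bounds are obtained in [15] by embedding scalar instances.

The hypotheses of [9] suggest the following question. *If nothing is known about the slopes of the objectives, how does the cost of approaching $E(F,K)$ depend on their conflict?* Since every $a_i$ is efficient, conflict cannot raise this cost. One might expect that it cannot lower it either.

We show that it does lower it. Suppose the objectives have modulus $\gamma$ and oscillation at most $\Delta$, and that $\operatorname{conf}(F)\ge D$. Let $N(\varepsilon)$ be the number of oracle calls that a deterministic method, given these parameters, needs to come within $\varepsilon$ of $E(F,K)$. Put

$$\Theta:=\frac{\Delta}{\gamma\,\varepsilon\,(\varepsilon+D)}.$$

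For $n\ge3$, $\Delta/\gamma\ge3000$, $0\le D\le1/4$ and $\varepsilon\le1/52$, Theorems 3.5 and 4.4 give

$$c\min\{n\Theta,e^{c\Theta}\}\ \le\ N(\varepsilon)\ \le\ Cm\min\{n\Theta,e^{C\Theta}\},\tag{1.1}$$

where $c,C>0$ are absolute constants. The endpoint $D=0$ amounts to scalar minimization and serves only as a benchmark; our subject is the dependence on $D$. For $n=2$ and $D>0$ the lower bound fails: Theorem 3.7 gives $N(\varepsilon)=O(\log^2(1/\varepsilon))$ when the other parameters are fixed.

The reason for the gain is that hiding an efficient point uses up part of the range of the objectives. A long efficient set must share this range among many places, and bisection finds a place that received little of it. For the lower bound we share the range equally among the steps of a staircase. The scalar subroutines [4,7,10,13], the scalarization [16] and the convex resisting oracle [12] are classical. We know of no earlier bound of the form (1.1) involving the conflict.

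Section 2 collects definitions and classical tools. Section 3 presents the method, its analysis and the planar case. Section 4 proves the lower bound, and Section 5 lists the remaining questions.

## 2. Preliminaries and Basic Definitions

We denote the Euclidean norm by $\|\cdot\|$, closed balls by $\mathbb B(x,r)$ and the projection onto $K$ by $P_K$, and we put $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $h:K\to\mathbb R$, set

$$S_t(h):=\{x\in K:h(x)\le t\},\qquad d_h(t):=\operatorname{diam}S_t(h).$$

The *oscillation* of $h$ is $\sup h-\inf h$. Two functions have the same *germ* at $x$ if they agree on a neighbourhood of $x$ in their domain.

A function $h$ on a convex set is *strongly quasiconvex with modulus* $\gamma>0$ if, for all $x,y$ and all $\lambda\in[0,1]$,

$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\frac\gamma2\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

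This property is preserved by finite maxima and by adding constants.

**Lemma 2.1.** ([8, Corollary 3]) *An lsc strongly quasiconvex function on a nonempty closed convex subset of $\mathbb R^n$ has exactly one minimizer.*

For $\beta>0$, the *strong subdifferential* $\partial^K_{\beta,\gamma}h(x)$ of [5] consists of those $\xi$ for which

$$(h(y)-h(x))_+\ge\frac\lambda\beta\langle\xi,y-x\rangle+\frac\lambda2\Big(\gamma-\frac\lambda\beta-\lambda\gamma\Big)\|y-x\|^2\quad\forall y\in K,\ \lambda\in[0,1].\tag{2.2}$$

If $h(y)\le h(x)$, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

$$\langle\xi,y-x\rangle\le-\frac{\beta\gamma}2\|y-x\|^2.\tag{2.3}$$

Strong subgradients need not exist (see Remark 2), so we use a weaker notion.

**Definition 2.2.** A *normal* of $h$ at $x\in K$ is a unit vector $v$ such that $\langle v,y-x\rangle\le0$ for all $y\in S_{h(x)}(h)$.

By (2.3), every nonzero strong subgradient is a positive multiple of a normal. A strongly quasiconvex function has a normal at every $x$, because (2.1) prevents $x$ from being interior to the convex set $S_{h(x)}(h)$. By convexity of that set, the normals at $x$ depend only on the germ of $h$ at $x$.

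The next lemma records the standard guarantees for the quasiconvex subgradient method [7] and the centre of gravity method [10,13].

**Lemma 2.3.** *Let $h:K\to\mathbb R$ be strongly quasiconvex and $0<r<1$. Generate $x^0,\dots,x^{N-1}$ in one of the following ways, where $v^k$ is a normal of $h$ at $x^k$:*

(a) *$x^0=0$, $x^{k+1}=P_K(x^k-rv^k)$ and $N=\lfloor r^{-2}\rfloor+1$;*

(b) *$G_0=K$, $x^k$ is the centroid of $G_k$, $G_{k+1}=\{y\in G_k:\langle v^k,y-x^k\rangle\le0\}$ and $N=\lceil3n\log(1/r)\rceil$.*

*Let $\hat x$ be an iterate with the smallest value. Then $\{h<h(\hat x)\}$ contains no ball of radius $r$. In case* (b), *moreover, $S_{h(\hat x)}(h)\subseteq G_N$ and $\operatorname{vol}G_N<r^n\operatorname{vol}K$.*

**Proof.** (a) If $\mathbb B(z,r)\subseteq\{h<h(\hat x)\}$, then $\langle v^k,x^k-z\rangle\ge r$ for all $k$. Hence $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-r^2$, which gives $Nr^2\le1$, a contradiction.

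(b) The inclusion follows from Definition 2.2. By Grünbaum's theorem [4], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Finally, $(1-1/e)^N<r^n$. □

We also need a form of the resisting oracle of Nemirovski and Yudin [12]. We prove it because its normalization matters later.

**Lemma 2.4.** *Let $q,B\ge1$ be integers and $\eta=64^{-B}q^{-1/2}$. Consider a deterministic procedure that makes at most $qB$ queries in $\mathbb R^q$ and receives the germ of an unknown function at each query. Then there exist a convex function $\varphi$ and a point $y^*$, with $\|y^*\|\le1$ and*

$$\eta\|y-y^*\|\le\varphi(y)\le\|y-y^*\|\quad\forall y\in\mathbb R^q,\tag{2.4}$$

*such that $\varphi>\eta$ at every query that the procedure makes on $\varphi$.*

**Proof.** We may assume that there are exactly $qB$ queries. Split them into rounds $b=0,\dots,B-1$ of length $q$. Put $r_b=4^{-b-1}q^{-1/2}$ and $w^0=0$.

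When $y$ is the $k$-th query of round $b$, let $i_k$ maximize $|(y-w^b)_i|$ among the indices not yet used in this round. Choose $s_k=\pm1$ with $s_k(y-w^b)_{i_k}\ge0$. These choices define

$$\varphi_b(y')=\max\Big\{\|y'-w^b\|_\infty-4r_b,\ \max_{1\le k\le q}\big[s_k(y'-w^b)_{i_k}+(2-k/q)r_b\big]\Big\}$$

and $w^{b+1}=w^b-3r_b\sum_ks_ke_{i_k}$. Finally, set

$$y^*=w^B,\qquad\varphi=\max\Big\{\eta\|\cdot-y^*\|,\ \max_b16^{-b}\varphi_b\Big\}.$$

Answer each query with the germ of the maximum of those terms of $\varphi$ that have been fixed so far.

For $b'>b$ we have $\|w^{b'}-w^{b+1}\|_\infty\le r_b$ and $\|w^{b'}-w^b\|_\infty\le4r_b$. Thus $\|y^*\|\le1$ and $\varphi_b(y^*)\le0$. Since all terms are 1-Lipschitz, (2.4) follows.

At the $k$-th query $y$ of round $b$, the $k$-th affine term is at least $r_b$ and strictly exceeds the later affine terms of that round. Put $V=\varphi_b(y)\ge r_b$. For $b'>b$,

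$$\|y-w^{b'}\|_\infty\le V+8r_b\le9V.$$

Hence $\varphi_{b'}(y)\le10V$ for later rounds, and $\eta\|y-y^*\|\le9\cdot64^{-B}V$. So every term of $\varphi$ that is not yet fixed is strictly smaller than $16^{-b}V$ at $y$. The answers are therefore germs of $\varphi$, and $\varphi(y)\ge16^{-b}r_b>\eta$. □

## 3. A Bisection Method

Given $\gamma,\Delta>0$ and $D\in[0,2]$, we assume the following.

- (A1) Every $f_i$ is lsc and strongly quasiconvex on $K$ with modulus $\gamma$.
- (A2) Every $f_i$ has oscillation at most $\Delta$.
- (A3) $\operatorname{conf}(F)\ge D$.

An *oracle call* at $x\in K$ returns $F(x)$ and one normal of each $f_i$ at $x$. For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the least number of calls with which some deterministic method returns a point within $\varepsilon$ of $E(F,K)$. The method knows $\gamma,\Delta,D$, and it must succeed for every $F$ satisfying (A1)–(A3) and every choice of normals.

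Multiplying $F$ by a positive constant changes neither $\Theta$ nor $N(\varepsilon)$. *Except in the statements of theorems, we therefore take $\gamma=2$.* Applying (2.1) to antipodal points then shows that $\Delta\ge1$. In this section we also subtract $F(0)$, so that $|f_i|\le\Delta$.

We use a reference point scalarization [16] of two objectives:

$$h_\theta:=\max\{f_1-\theta,\ f_2+\theta\},\qquad x(\theta):=\operatorname{argmin}_Kh_\theta,\qquad|\theta|\le\Delta.$$

Call a function on $K$ *admissible* if it is lsc, strongly quasiconvex with modulus 2, and has oscillation at most $\Delta$. Each $h_\theta$ is admissible, and a normal of an active objective is a normal of $h_\theta$.

**Lemma 3.1.** *Every $x(\theta)$ belongs to $E(F,K)$, and $x(-\Delta)=a_1$, $x(\Delta)=a_2$. Moreover,*

$$h_\theta(x(\theta'))\le\min h_\theta+2|\theta-\theta'|,\qquad\|x(\theta)-x(\theta')\|^2\le8|\theta-\theta'|.\tag{3.1}$$

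**Proof.** If $F(y)\le F(x(\theta))$, then $y$ minimizes $h_\theta$, so $y=x(\theta)$ by Lemma 2.1. Also, $h_{-\Delta}=f_1+\Delta$ and $h_\Delta=f_2+\Delta$. The first inequality in (3.1) follows from $|h_\theta-h_{\theta'}|\le|\theta-\theta'|$. The second follows from the first by applying (2.1) at the midpoint of $x(\theta)$ and $x(\theta')$. □

### 3.1. The Algorithm

For $p\ge1$, let $\operatorname{Solve}(h,p)$ be the point $\hat x$ produced by the cheaper method of Lemma 2.3 with $r=4^{-64p-1}$. It costs at most

$$C\min\{np,e^{Cp}\}\tag{3.2}$$

oracle calls.

> **Algorithm 1** Bisection along the efficient set
>
> **Step 0.** If $D<144\varepsilon$, return $\operatorname{Solve}(f_1,\Delta/\varepsilon^2)$.
>
> **Step 1.** Compute $\hat a_i=\operatorname{Solve}(f_i,64\Delta/D^2)$ for all $i$. Renumber the objectives so that $\|\hat a_1-\hat a_2\|$ is the largest of the pairwise distances.
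>
> **Step 2.** Let $J$ be the largest integer with $2^J\varepsilon\le D/144$, and put
> $$\varepsilon_j=2^{3(J-j)/4}\varepsilon,\qquad p_j=5\Delta\,2^{-j}\varepsilon_j^{-2}\qquad(0\le j\le J).$$
> Set $I_0=[-\Delta,\Delta]$ and $j=0$.
>
> **Step 3.** Compute $\operatorname{Solve}(h_\theta,p_j)$ for $\theta$ equal to the endpoints and the midpoint of $I_j$. If $j=J$, return any of these three points. Otherwise, let $I_{j+1}$ be the half of $I_j$ whose two computed points are farther apart, increase $j$ by one and repeat Step 3.

**Remark 1.** The method chooses which efficient point to approximate. It looks for a place where $x(\theta)$ moves quickly. There the sublevel sets of $h_\theta$ lengthen quickly as the level rises, and Proposition 3.2 shows that this prevents them from being very thin.

### 3.2. Convergence Analysis

**Proposition 3.2.** *Let $h$ be admissible, $t\le\sup h$ and $d_h(t)>0$. Then $\{h<t\}$ contains a ball of radius $4^{-64I-1}$, where*

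$$I=\int_t^{\sup h}\frac{ds}{d_h(s)^2}.$$

**Proof.** Suppose that $\mathbb B(z,r)\subseteq S_s(h)$, and put $d=d_h(s)\ge2r$. Choose $w\in S_s(h)$ with $\|w-z\|\ge d/2$. Every $y\in\mathbb B(z,r/2)$ satisfies $\|w-y\|\ge d/4$, so $h((w+y)/2)\le s-d^2/64$. Thus $S_{s-d^2/64}(h)$ contains a ball of radius $r/4$.

Start from $t_0=\sup h$, where the sublevel set is $K$, and put $t_{k+1}=t_k-d_h(t_k)^2/64$. Since $d_h$ is nondecreasing, each step with $t_{k+1}\ge t$ contributes at least $1/64$ to $I$. Hence $t_k<t$ for some $k\le64I+1$, and $S_{t_k}(h)$ contains a ball of radius $4^{-k}$. □

Comparing this with Lemma 2.3 gives the following.

**Corollary 3.3.** *Let $h$ be admissible, $\hat x=\operatorname{Solve}(h,p)$ and $t=h(\hat x)$. Then either $d_h(t)=0$ or $\int_t^{\sup h}d_h(s)^{-2}\,ds>p$. In particular,*

$$\|\hat x-\operatorname{argmin}_Kh\|\le d_h(t)\le\sqrt{\Delta/p}.\tag{3.3}$$

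By (3.3), Step 1 gives $\|\hat a_i-a_i\|\le D/8$. After renumbering we therefore have

$$\|a_1-a_2\|\ge D/2.\tag{3.4}$$

**Proposition 3.4.** *Assume* (A1)–(A3) *and $D\ge144\varepsilon$. Write $I_j=[\theta_j^-,\theta_j^+]$ and $b_j=\|x(\theta_j^+)-x(\theta_j^-)\|$. Then, for $0\le j\le J$:*

(a) *$b_j\ge2^{-j}D/4$;*

(b) *$\|\operatorname{Solve}(h_\theta,p_j)-x(\theta)\|\le\varepsilon_j$ for every $\theta\in I_j$.*

**Proof.** Assertion (a) holds for $j=0$ by (3.4). Suppose that (a) holds up to index $j$ and that (b) holds for smaller indices.

Fix $\theta\in I_j$, and put $h=h_\theta$ and $\mu=\min h$. For $i\le j$, (3.1) shows that both points $x(\theta_i^\pm)$ lie in the sublevel set of $h$ at height $\mu+4\Delta2^{-i}$. Given $\tau\in[4\Delta2^{-j},\Delta]$, choose $i\le j$ with $4\Delta2^{-i}\le\tau<8\Delta2^{-i}$. Then

$$d_h(\mu+\tau)\ge b_i\ge\frac{D\tau}{32\Delta}.$$

Let $t$ be the value of $h$ at $\operatorname{Solve}(h,p_j)$. If $d_h(t)>\varepsilon_j$, then

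$$\int_t^{\sup h}\frac{ds}{d_h(s)^2}\le\frac{4\Delta2^{-j}}{\varepsilon_j^2}+\int_{4\Delta2^{-j}}^\infty\Big(\frac{32\Delta}{D\tau}\Big)^2d\tau=\frac{4\Delta2^{-j}}{\varepsilon_j^2}+\frac{256\Delta2^j}{D^2}\le p_j,$$

where we used $\varepsilon_j\le2^{-j}D/144$. This contradicts Corollary 3.3, so (b) holds for $j$.

Now let $j<J$. For $i\le j$, the choice in Step 3 and the triangle inequality give

$$b_{i+1}\ge\tfrac12(b_i-2\varepsilon_i)-2\varepsilon_i=\tfrac12b_i-3\varepsilon_i.$$

Consequently,

$$2^{j+1}b_{j+1}\ge\frac D2-6\cdot2^J\varepsilon\sum_{i<J}2^{-(J-i)/4}\ge\frac D2-36\cdot2^J\varepsilon\ge\frac D4,$$

which is (a) for $j+1$. □

**Theorem 3.5.** *Assume* (A1)–(A3) *and let $0<\varepsilon\le1$. Algorithm 1 returns a point within $\varepsilon$ of $E(F,K)$ after at most $Cm\min\{n\Theta,e^{C\Theta}\}$ oracle calls.*

**Proof.** If $D<144\varepsilon$, the output is within $\varepsilon$ of $a_1$ by (3.3). Since $\Delta/\varepsilon^2\le C\Theta$, (3.2) bounds the cost.

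Otherwise, correctness follows from Lemma 3.1 and Proposition 3.4(b), because $\varepsilon_J=\varepsilon$. Step 1 makes $m$ runs with $p\le C\Theta$. Since $2^J\varepsilon>D/288$,

$$1\le p_j\le\frac{1440\,\Delta}{D\varepsilon}\,2^{-(J-j)/2},\qquad\text{so}\qquad\sum_jp_j\le C\Theta.$$

Summing (3.2) over all runs proves the bound. □

### 3.3. The Planar Case

In the plane, a long and thin sublevel set determines a line. We can then bisect on the motion of this line instead of the motion of $x(\theta)$. We first need a ball with a prescribed centre.

**Lemma 3.6.** *Let $h$ be admissible, $x,x'\in S_t(h)$ and $\|x-x'\|\ge d>0$. Then $S_t(h)$ contains the ball with centre $o=(x+x')/2$ and radius*

$$\rho(d):=\frac{d^2}{16}\,2^{-16\Delta/d^2}.$$

**Proof.** Put $u=(x-x')/2$. Since $\|o\|^2\le1-\|u\|^2$, we have $\mathbb B(o,d^2/8)\subseteq K$.

Suppose that $\mathbb B(o,r)\subseteq S_s(h)$ with $s\ge t$. For $\|w\|\le r$, both points $o+(w\pm u)/2$ lie in $S_s(h)$ by convexity. Applying (2.1) at their midpoint gives $\mathbb B(o,r/2)\subseteq S_{s-d^2/16}(h)$. Starting from $s=\sup h$, at most $16\Delta/d^2+1$ such steps bring the level to $t$ or below. □

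**Theorem 3.7.** *If $n=2$ and $0<\varepsilon\le\min\{D,1\}$, then*

$$N(\varepsilon)\le C\Big(m+\log\frac{4\Delta}{\gamma\varepsilon}\Big)\Big(\frac{\Delta}{\gamma D^2}+\log\frac2\varepsilon\Big).$$

**Proof.** Perform Step 1 of Algorithm 1, so that (3.4) holds. Put

$$\rho=\rho(D/5),\qquad\alpha=\frac{\rho\varepsilon^4}{10^4\Delta},\qquad p=\frac{10^4\Delta}{D^2}+\log\frac1\alpha.$$

For each parameter $\theta$ examined below, run $\operatorname{Solve}(h_\theta,p)$ once, using method (b) of Lemma 2.3. This gives a point $\hat x(\theta)$ and a convex body $G(\theta)$ of area at most $\alpha$. The sublevel set of $h_\theta$ at height $h_\theta(\hat x(\theta))$ lies in $G(\theta)$, and by (3.3) its diameter is at most $D/100$.

Let $\ell(\theta)$ be the line joining $\hat x(\theta)$ to a point of $G(\theta)$ farthest from it. Put

$$x^\pm=\hat x(\pm\Delta),\qquad\psi(\theta)=\operatorname{dist}(x^-,\ell(\theta)).$$

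Note that $\psi(-\Delta)=0$. We claim that if a line $\ell$ contains two points of $G(\theta)$ at distance at least $\varepsilon/2$, then

$$|\psi(\theta)-\operatorname{dist}(x^-,\ell)|\le68\alpha/\varepsilon^2.\tag{3.5}$$

Indeed, comparing areas shows that $G(\theta)$ lies within $4\alpha/\varepsilon$ of $\ell$. The two points defining $\ell(\theta)$ are at least $\varepsilon/4$ apart, so the angle between the lines has sine at most $32\alpha/\varepsilon^2$. Since $\|x^--\hat x(\theta)\|\le2$, (3.5) follows.

*A point away from both ends.* Bisect $[-\Delta,\Delta]$, keeping an interval $[\theta',\bar\theta]$ with

$$\|\hat x(\theta')-x^-\|<D/4\le\|\hat x(\bar\theta)-x^-\|,$$

until $8(\bar\theta-\theta')\le(D/100)^2$. By (3.1), the two computed points are then within $3D/100$ of each other. Since $\|x^+-x^-\|\ge D/2-D/50$, the point $\bar x=\hat x(\bar\theta)$ is at least $D/5$ from both $x^-$ and $x^+$. The diameter bound above now gives $f_1(x^-)<f_1(\bar x)$ and $f_2(x^+)<f_2(\bar x)$.

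*Case 1: $\psi(\bar\theta)\le\rho/2$.* Return $\bar x$. Suppose that $y=x(\bar\theta)$ satisfies $\|y-\bar x\|>\varepsilon$, and let $\ell$ be the line through these two points. By (3.5), $\operatorname{dist}(x^-,\ell)\le\rho$.

Put $t=h_{\bar\theta}(\bar x)$, $A_1=S_{t+\bar\theta}(f_1)$ and $A_2=S_{t-\bar\theta}(f_2)$. Then $[\bar x,y]\subseteq A_1\cap A_2\subseteq G(\bar\theta)$. By Lemma 3.6, $A_1$ contains a ball of radius $\rho$ whose centre $(x^-+\bar x)/2$ is within $\rho/2$ of $\ell$. The set $A_2$ also contains a ball of radius $\rho$. Hence, on one common side of $\ell$, each of the two sets has a point at distance at least $\rho/2$ from $\ell$.

The triangles joining these points to $[\bar x,y]$ have base angles at least $\arcsin(\rho/4)$. Both therefore contain the isosceles triangle on $[\bar x,y]$ with that base angle. Its area is at least $\varepsilon^2\rho/16>\alpha$, a contradiction.

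*Case 2: $\psi(\bar\theta)>\rho/2$.* Let $J'$ be the least integer with $2\Delta2^{-J'}\le\varepsilon^2/8$. Bisect $[-\Delta,\bar\theta]$ exactly $J'$ times, always keeping the half whose endpoint values of $\psi$ differ more. The final endpoints $\theta,\theta'$ satisfy

$$|\theta-\theta'|\le\frac{\varepsilon^2}8,\qquad|\psi(\theta)-\psi(\theta')|>\frac{\rho\varepsilon^2}{64\Delta}.\tag{3.6}$$

Name them so that $t:=h_\theta(\hat x(\theta))\le h_{\theta'}(\hat x(\theta'))$, and return $\hat x(\theta)$.

Suppose that $\|\hat x(\theta)-x(\theta)\|>\varepsilon$. At the points one quarter and three quarters of the way along this segment, $h_\theta\le t-3\varepsilon^2/16$, and hence $h_{\theta'}\le t$. So both points lie in $G(\theta)\cap G(\theta')$. Applying (3.5) twice gives $|\psi(\theta)-\psi(\theta')|\le136\alpha/\varepsilon^2$, which contradicts (3.6).

In both cases the output is within $\varepsilon$ of $E(F,K)$. There are at most $m+C\log(2\Delta/\varepsilon)$ runs, and each costs at most $Cp\le C(\Delta/D^2+\log(2/\varepsilon))$ calls. □

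## 4. A Matching Lower Bound

We construct two problems whose efficient sets follow parallel copies of a staircase. The problems coincide outside a very thin region, which Lemma 2.4 keeps hidden from the method. The objectives are defined implicitly through the following lemma.

**Lemma 4.1.** *Let $X\subseteq\mathbb R^n$ be convex, $\Lambda>0$ and $\Psi:X\times\mathbb R\to\mathbb R$. Suppose that:*

(i) *$\Psi(\cdot,\tau)-\|\cdot\|^2$ is convex for every $\tau$;*

(ii) *each $\Psi(x,\cdot)$ is continuous, piecewise $C^1$ and strictly decreasing, with a zero $g(x)$;*

(iii) *$\partial_\tau\Psi\ge-\Lambda$ wherever $\Psi\le0$ and the derivative exists.*

*Then $\Lambda g$ is strongly quasiconvex with modulus 2.*

**Proof.** Let $z=\lambda x+(1-\lambda)y$ and $\tau=\max\{g(x),g(y)\}$. By (i) and (ii), $\Psi(z,\tau)\le-\lambda(1-\lambda)\|x-y\|^2$. Thus $g(z)\le\tau$, and integrating (iii) over $[g(z),\tau]$ gives $\lambda(1-\lambda)\|x-y\|^2\le\Lambda(\tau-g(z))$. □

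**Remark 2.** On the unit disc, take $\Psi(x,\tau)=\|x\|^2-4+e^{-\tau/4}(|x_2|+\delta)$ with $0<\delta<1$. Lemma 4.1 shows that the Lipschitz function

$$h(x)=4\log\frac{|x_2|+\delta}{4-\|x\|^2}$$

has modulus 2. Suppose that $\xi\in\partial^K_{\beta,2}h(0,\delta)$. Then (2.3) with $y=(\pm1,0)$ gives $\xi_2\ge\beta/\delta$. Next, (2.2) with $y=(0,1)$ and $\lambda=1$ gives

$$4\log(2/\delta)\ge(1-\delta)/\delta-1/(2\beta),$$

which is false for small $\delta$. So, for any prescribed $\beta$, the strong subdifferential can be empty, contrary to the statement quoted in [9, Lemma 2.3]. This is why our oracle returns normals.

### 4.1. The Staircase Problems

Let $n\ge3$. Take numbers $R\ge52$ and $L\ge11R$, and an integer $M$ with $0\le M\le R-8$. Put

$$\delta=e^{-L/4},\qquad\omega=L/\delta,\qquad\Lambda=42L.$$

We work on $X=\mathbb B(0,R)$ and write $x=(v,u,y)\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3}$. Let $e_u$ be the unit vector of the coordinate $u$.

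The staircase has vertices $V_k=(\lceil k/2\rceil,\lfloor k/2\rfloor)$ for $0\le k\le M+1$. For $0\le j\le M$, put $o_j=(\tfrac12(V_j+V_{j+1}),0,0)$ and

$$\ell_j(v)=\begin{cases}v_2-j/2,&j\text{ even},\\ v_1-(j+1)/2,&j\text{ odd},\end{cases}\qquad z_j(x)=4R\,\ell_j(v).$$

Then

$$\ell_j(V_k)=\lfloor(k-j)/2\rfloor,\qquad\|o_M-o_0\|=M/\sqrt2.\tag{4.1}$$

In particular, the line through each edge separates the earlier vertices from the later ones.

A *lock* consists of a point $(z^*,y^*)\in\mathbb R\times\mathbb R^{n-3}$ with $|z^*|+\|y^*\|\le1$, together with two convex functions $P_\sigma$, $\sigma=\pm1$, such that

$$\delta\big(\sigma(z-z^*)\big)_+\le P_\sigma(z,y)\le\big(\sigma(z-z^*)+\|y-y^*\|\big)_+.\tag{4.2}$$

A pair $(z,y)$ is *safe* if, on some neighbourhood of it,

$$\delta\sigma(z-z^*)\le2P_\sigma(z,y)-\delta^2\qquad(\sigma=\pm1).\tag{4.3}$$

Fix a lock and a sign $s=\pm1$. Define

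$$w(\tau)=\begin{cases}e^L-1,&\tau\le4,\\ e^{L(5-\tau)}-1,&4\le\tau\le5,\\ 0,&\tau\ge5.\end{cases}$$

With $z=z_j(x)$, put

$$\begin{aligned}\Phi_{j,\sigma}(x,\tau)&=\|x-o_j\|^2+\sigma z+w(\tau)P_\sigma(z,y)-34-\tau-L(\tau-5)_+,\\ \Xi_{j,\sigma}(x,\tau)&=\|x-o_j-5se_u\|^2+(1+\omega)\sigma(z-z^*)-8-\tau-L(\tau-3)_+.\end{aligned}$$

Let $\Psi_{j,\sigma}=\max\{\Phi_{j,\sigma},\Xi_{j,\sigma}\}$ for $\tau\le4$, and $\Psi_{j,\sigma}=\Phi_{j,\sigma}$ for $\tau>4$. Let $g_{j,\sigma}(x)$ be the zero of $\Psi_{j,\sigma}(x,\cdot)$. The objectives $F^s=(f_1,f_2)$ are

$$\begin{aligned}f_1&=\Lambda\max\Big\{g_{0,-},\ \max_j\,(g_{j,+}+6j)\Big\},\\ f_2&=\Lambda\max\Big\{g_{M,+}-6M,\ \max_j\,(g_{j,-}-6j)\Big\}.\end{aligned}\tag{4.4}$$

Let $F^0$ be defined in the same way with $\Phi_{j,\sigma}$ in place of $\Psi_{j,\sigma}$. It does not depend on $s$. Its germ at $x$ is determined by the germs of $P_\pm$ at the pairs $(z_j(x),y)$.

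**Proposition 4.2.** *The functions in* (4.4) *are well defined and have the following properties.*

(a) *They are Lipschitz and strongly quasiconvex on $X$ with modulus 2.*

(b) *Their oscillations are at most $42L(6M+39)+504R^2$.*

(c) *If $(z_j(x),y)$ is safe for every $j$, then $F^s$ and $F^0$ have the same germ at $x$.*

**Proof.** We drop the indices $j,\sigma$. Note that $10R+52\le L$ and $e^L-1\ge2Le^{L/2}=2\omega/\delta$. For $\tau\le4$ this gives

$$\begin{aligned}\Xi-\Phi&=-10su+51-\sigma z^*+\omega\sigma(z-z^*)-(e^L-1)P-L(\tau-3)_+\\ &\le L-L(\tau-3)_++\frac\omega\delta\big[\delta\sigma(z-z^*)-2P\big].\end{aligned}\tag{4.5}$$

The bracket is nonpositive by (4.2). Hence $\Xi\le\Phi$ at $\tau=4$, and $\Psi$ is continuous. Its slope in $\tau$ is at most $-1$, and it is Lipschitz on $X$ uniformly in $\tau$. So $g$ is well defined and Lipschitz.

(a) Conditions (i) and (ii) of Lemma 4.1 hold. For $\tau\notin[4,5]$, the slope is at least $-1-L$. For $4<\tau<5$, it equals $-1-L(w+1)P$. Suppose that $\Psi\le0$ and $P>0$ at such a point. By (4.2),

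$$P\le\sigma z+\|y\|+1\le\sigma z+\|x-o_j\|^2+\tfrac54.$$

Together with $\Phi\le0$, this gives $(w+1)P\le39+\frac54<41$. Thus (iii) holds with $\Lambda=42L$, and (a) follows.

(b) On $X$ we have $\|x-o_j\|^2\le4R^2$ and $|z|\le8R^2$. Hence $g\le5+12R^2/L$. Choosing $\sigma$ with $\sigma z\ge0$ shows that $\max\{g_{j,+},g_{j,-}\}\ge-34$. Inserting these bounds in (4.4) proves (b).

(c) Near $x$, the last term in (4.5) is at most $-\omega\delta=-L$. So $\Psi=\Phi$ there for every $\tau$. □

**Proposition 4.3.** *Every $x=(v,u,y)\in E(F^s,X)$ satisfies $su>1$. Moreover, $\operatorname{conf}(F^s)\ge M/2-7$.*

**Proof.** Averaging $\Xi_{j,+}(x,3)$ and $\Xi_{j,-}(x,3)$ shows that

$$\max\{g_{j,+}(x),g_{j,-}(x)\}\le3\quad\Longrightarrow\quad\|x-o_j-5se_u\|^2\le11.\tag{4.6}$$

We compare efficient points with the shifted vertices

$$x_k=\Big(V_k+\frac{z^*}{4R}(1,1),\ 5s,\ y^*\Big)\in X.$$

Fix $j,k,\sigma$, and let $l=\min\{|k-j|,|k-j-1|\}\le M$. Then

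$$\|x_k-o_j-5se_u\|^2\le(l+1)^2+1\le2+Rl,\qquad\|x_k-o_j\|^2\le27+Rl.$$

Also $z_j(x_k)-z^*=4R\ell_j(V_k)$, and $l/2\le|\ell_j(V_k)|\le l$ by (4.1). There are two cases.

- If $\sigma\ell_j(V_k)\le0$, then $P_\sigma(z_j(x_k),y^*)=0$. For $\tau\le0$, both $\Phi_{j,\sigma}(x_k,\tau)$ and $\Xi_{j,\sigma}(x_k,\tau)$ are at most $-6-Rl-\tau$. Hence $g_{j,\sigma}(x_k)\le-6-6l$.
- If $\sigma\ell_j(V_k)>0$, then $l\ge1$ and $\Psi_{j,\sigma}(x_k,6l)\le5Rl-L(6l-5)\le0$. Hence $g_{j,\sigma}(x_k)\le6l$.

It follows that $g_{j,+}(x_k)\le6(k-1-j)$ and $g_{j,-}(x_k)\le6(j-k)$. The first case also gives $g_{0,-}(x_k)\le-6$ and $g_{M,+}(x_k)\le-6$. Therefore

$$f_1(x_k)\le6(k-1)\Lambda,\qquad f_2(x_k)\le-6k\Lambda.\tag{4.7}$$

Let $x$ be efficient and put $t=f_1(x)/\Lambda$. If $t\le3$, then (4.6) applies with $j=0$.

Otherwise, let $k$ be the largest index in $\{0,\dots,M\}$ with $t>6k-3$. Then $f_1(x_k)<f_1(x)$, so efficiency forces $f_2(x)<f_2(x_k)\le-6k\Lambda$. Hence $g_{k,-}(x)\le0$. If $k<M$, then $g_{k,+}(x)\le t-6k\le3$. If $k=M$, the first term in $f_2$ gives $g_{M,+}(x)\le0$. So (4.6) applies with $j=k$.

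In every case $su\ge5-\sqrt{11}>1$.

Finally, (4.7) gives $\min f_1\le0$ and $\min f_2\le-6M\Lambda$. So (4.6) applies to $a_1$ with $j=0$ and to $a_2$ with $j=M$. By (4.1), $\|a_1-a_2\|\ge M/\sqrt2-2\sqrt{11}\ge M/2-7$. □

### 4.2. The Complexity Bound

**Theorem 4.4.** *Let $n\ge3$, $m\ge2$, $\Delta/\gamma\ge3000$, $0\le D\le1/4$ and $0<\varepsilon\le1/52$. Then*

$$N(\varepsilon)\ge c\min\{n\Theta,e^{c\Theta}\}.$$

*This remains true if the objectives are required to be Lipschitz, with no prescribed constant, and each call reveals the whole germ of $F$ at the query point.*

**Proof.** *Parameters.* With $\gamma=2$ we have $\Delta\ge6000$. Put $R=1/\varepsilon$. Let $M=\lceil2DR\rceil+14$ if $D>0$, and $M=0$ if $D=0$. Set

$$L=\frac{\Delta R^2}{84(6M+39)}.$$

Then $M\le R-8$ and $6M+39\le\min\{6R,\,129(1+DR)\}$. Hence $L\ge11R$ and $L\ge c\Theta$.

By Propositions 4.2 and 4.3, the map $x\mapsto R^{-2}F^s(Rx)$ satisfies (A1)–(A3), whatever the lock and the sign. For $m>2$ we repeat the second objective, which does not change the efficient set. It therefore suffices to bound from below the number of calls needed for accuracy 1 on $X$.

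Let $B=\lfloor L/40\rfloor$. Put $q=1$ if $n=3$, and $q=\min\{n-3,\lfloor e^{L/8}\rfloor\}$ if $n\ge4$. Then

$$\eta:=64^{-B}q^{-1/2}\ge3\delta,\qquad qB\ge c\min\{n\Theta,e^{c\Theta}\}.\tag{4.8}$$

*Locks.* Let $\varphi$ be a convex function on $\mathbb R^q$ that satisfies (2.4) and has its zero in the unit ball. We associate a lock with $\varphi$.

If $n\ge4$, regard $\varphi$ as a function of the first $q$ coordinates of $y$. Let $y^*$ be its zero, with the remaining coordinates equal to $0$, and put

$$z^*=0,\qquad P_\sigma(z,y)=(\sigma z+\varphi(y))_+.$$

Then (4.2) holds. One germ of $\varphi$, taken at $y$, determines the germ of $F^0$ at $x$. If $\varphi(y)>\eta$, then every pair $(z,y)$ is safe, because $2P_\sigma\ge\delta(\sigma z+\varphi)$.

If $n=3$, there is no variable $y$. Let $z^*$ be the zero of $\varphi$, and put $\tilde\varphi(z)=\max\{\varphi(z)/3,\,|z|-1\}$. Define $P_\sigma=\tilde\varphi$ where $\sigma(z-z^*)\ge0$, and $P_\sigma=0$ elsewhere. These functions are convex, and (4.2) holds because

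$$\delta|z-z^*|\le\tilde\varphi(z)\le|z-z^*|.$$

By (4.2), every $z$ with $|z-z^*|>\delta$ is safe. This includes all $z$ with $|z|>2$ and all $z$ with $\varphi(z)>\eta$.

For $|z|>2$ we have $P_\sigma(z)=(\sigma z-1)_+$, independently of $\varphi$. For other $z$, the germ of $\varphi$ shows on which side $z^*$ lies, so it determines the germs of $P_\pm$. At any $x$, the inequality $|z_j(x)|\le2$ holds for at most one even and one odd index $j$.

Thus, for every $n\ge3$, the germ of $F^0$ at $x$ is determined by at most two queries to $\varphi$. If $\varphi>\eta$ at these queries, Proposition 4.2(c) applies at $x$.

*Conclusion.* Consider a deterministic method that makes at most $qB/2$ calls, extended arbitrarily to histories on which it is undefined. Running it on $F^0$ defines a procedure with at most $qB$ queries to $\varphi$. Choose $\varphi$ by Lemma 2.4.

Then $F^{+1}$, $F^{-1}$ and $F^0$ have the same germ at every call. The method therefore returns the same point $(v,u,y)$ for $F^{+1}$ and $F^{-1}$. Choose $s$ with $su\le0$. By Proposition 4.3, this point is at distance at least $5-\sqrt{11}>1$ from $E(F^s,X)$. So more than $qB/2$ calls are necessary, and (4.8) gives the bound.

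Values and normals can be chosen as functions of the germ, so the bound also applies to $N(\varepsilon)$. □

Theorems 3.5, 3.7 and 4.4 combine as follows.

**Corollary 4.5.** *Fix $m\ge2$, $n\ge2$, $\Delta/\gamma\ge3000$ and $D\in[0,1/4]$. As $\varepsilon\downarrow0$:*

(a) *if $n\ge3$ and $D=0$, then $N(\varepsilon)\asymp\varepsilon^{-2}$;*

(b) *if $n\ge3$ and $D>0$, then $N(\varepsilon)\asymp\varepsilon^{-1}$;*

(c) *if $n=2$ and $D>0$, then $N(\varepsilon)=O(\log^2(1/\varepsilon))$.*

**Remark 3.** For $M=0$ the two objectives in (4.4) coincide, so the hard problems in (a) have an ideal point. The case in which the domination hypothesis of [9] is automatic is thus a worst case for the complexity studied here.

## 5. Conclusions

For lsc strongly quasiconvex objectives of bounded oscillation on the unit ball, a known conflict $D$ replaces $\varepsilon^2$ by $\varepsilon(\varepsilon+D)$ in the cost of approaching the efficient set. For fixed $m$, $n\ge3$ and the parameter range of Theorem 4.4, this dependence is optimal among deterministic methods, up to constants that also appear in the exponent. In the plane, a fixed positive conflict makes the cost polylogarithmic in $1/\varepsilon$.

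We have not determined whether Theorem 3.7 can be improved to a single logarithm, or what the optimal dependence on $m$ is. Randomized methods and feasible sets other than balls also remain to be studied.

## References

[1] Choque J, Lara F, Marcavillaca RT, A subgradient projection method for quasiconvex minimization. Positivity. 2024;**28**:64.

[2] Da Cruz Neto JX, Da Silva GJP, Ferreira OP, Lopes JO, A subgradient method for multiobjective optimization. Comput. Optim. Appl. 2013;**54**:461–472.

[3] Grad S-M, Lara F, Marcavillaca RT, Strongly quasiconvex functions: what we know (so far). arXiv:2410.23055; 2024.

[4] Grünbaum B, Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 1960;**10**:1257–1261.

[5] Kabgani A, Lara F, Strong subdifferentials: theory and applications in nonconvex optimization. J. Global Optim. 2022;**84**:349–368.

[6] Khachatryan R, Lara F, Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization. arXiv:2611.15144; 2026.

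[7] Kiwiel KC, Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. 2001;**90**:1–25.

[8] Lara F, On strongly quasiconvex functions: existence results and proximal point algorithms. J. Optim. Theory Appl. 2022;**192**:891–911.

[9] Lara F, Marcavillaca RT, Thang TV, A subgradient projection method for quasiconvex multiobjective optimization. Manuscript; November 2024.

[10] Levin AYu, On an algorithm for the minimization of convex functions. Soviet Math. Dokl. 1965;**6**:286–290.

[11] Matos Ascona JF, Huaccha Neyra JC, Santa Cruz Calderón L, López-Lázaro HL, First-order characterizations of strong quasiconvexity with the exact modulus. arXiv:2611.17477; 2026.

[12] Nemirovski AS, Yudin DB, Problem Complexity and Method Efficiency in Optimization. Wiley, New York; 1983.

[13] Newman DJ, Location of the maximum on unimodal surfaces. J. ACM. 1965;**12**:395–398.

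[14] Polyak BT, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. Soviet Math. Dokl. 1966;**7**:72–75.

[15] Sampaio PR, Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550; 2025.

[16] Wierzbicki AP, The use of reference objectives in multiobjective optimization. In: Fandel G, Gal T (eds.): Multiple Criteria Decision Making Theory and Application. 468–486. Springer, Berlin; 1980.

[17] Zhao X, Köbis MA, Yao Y, Yao JC, A projected subgradient method for nondifferentiable quasiconvex multiobjective optimization problems. J. Optim. Theory Appl. 2021;**190**:82–107.
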